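\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\CP}{C_{\mathrm{P}}}
\allowdisplaybreaks

\begin{document}

\title{Shannon-Type Inequalities Do Not Determine the Capacity of\\ Two-Level Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(N,T_1:K_1,T_2:K_2)$ two-level private information retrieval (PIR) system, the choice among $K_1$ sensitive messages is hidden from any $T_1$ of the $N$ servers, and the choice among all $K_2$ messages is hidden from any $T_2$ of them. Zhou, Tian, Sun and Plank left a gap between their general bounds on its capacity, and narrowed it in one case by a computer-aided proof with Shannon-type inequalities. We study how far such proofs can go when $T_1\ge2$, $T_2=1$ and $K_1\ge3$. For $K_2\ge K_1+2$ and $N\to\infty$, with the other parameters fixed, the best Shannon-type bound removes a fraction of the gap that tends to exactly $1/(2T_1)$. We prove that the capacity lies below this bound by a further constant fraction of the gap. For $T_1=2$, the capacity is strictly below every Shannon-type bound whenever $N\ge\max(10,2K_1)$ and $K_2\ge K_1+4$. The converse uses a non-Shannon-type inequality and holds for nonlinear codes. The limitation of Shannon-type proofs is shown by a polymatroid on the messages and all possible answers.
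\end{abstract}

\section{Introduction}

The basic capacity results for private information retrieval (PIR) from replicated servers \cite{chor,sj,sjT} have converse proofs that use only Shannon-type inequalities, i.e., the monotonicity and submodularity of entropy. When the same reasoning leaves a gap in a new model, a natural response is to search for a better combination of these inequalities, often by computer. Whether such a search can succeed has been examined in several settings.

\begin{enumerate}
\item Equally private messages: Shannon-type inequalities give the capacity for non-colluding servers \cite{sj}, for $T$ colluding servers \cite{sjT}, and for arbitrary collusion patterns \cite{yao}.
\item Constrained storage: Ingleton's inequality has been used to bound the performance of linear PIR codes \cite{sjMDS,tsc}. For general codes, Tian \cite{tian} strengthened a storage-download bound by introducing pseudo-messages, and suggested that this tradeoff may require non-Shannon-type inequalities.
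\item Other coding problems: Following the discovery of non-Shannon-type inequalities by Zhang and Yeung \cite{zy}, Shannon-type inequalities were proved insufficient for network coding \cite{dfz}, secret sharing \cite{blp} and index coding \cite{sjIC}.
\item Unequally private messages: Zhou, Tian, Sun and Plank \cite{ztsp} introduced two-level PIR, and gave two coding schemes and a general upper bound. With computer assistance they lowered the bound from $9/17$ to $11/21$ for one system with two sensitive messages. Both of their converse proofs are of Shannon type. Other forms of message-dependent privacy have been studied since \cite{nmu}, but we know of no published improvement of the bounds in \cite{ztsp}.
\end{enumerate}

This work asks how much of the gap in \cite{ztsp} can be removed by continuing in the same way. The following instance of our results shows that some of it cannot.

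\begin{example}\label{ex}
Ten servers store seven messages. No server may learn which message is requested, and no two servers may distinguish among requests for the first three. The bounds in \cite{ztsp} place the capacity between $0.8007$ and $0.8036$. No Shannon-type argument, however many retrievals it combines, proves an upper bound smaller than $387/482\approx0.8029$. The capacity is nevertheless strictly smaller than $387/482$.
\end{example}

We treat systems whose lower privacy level is $T_2=1$ and which have at least three sensitive messages. We first extend the argument behind the bound $11/21$ to all such systems. We then construct a polymatroid that obeys every constraint of a PIR code, and thereby show that the extended bound is asymptotically the best one of Shannon type when there are many servers and at least two non-sensitive messages. Finally, we prove that actual codes stay below it in that regime. The separation is small in absolute terms, but it has the same order in $N$ as the whole gap in \cite{ztsp}. We do not determine the capacity itself.

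\bigskip
\noindent\textbf{Notations: }We write $i:j$ for $\{i,\ldots,j\}$ and $X_{\Sc}$ for $(X_i)_{i\in\Sc}$. Equality in distribution is denoted by $\sim$. A polymatroid is a non-decreasing submodular set function that vanishes on the empty set.

\section{Problem Formulation}\label{sec:model}

We consider the $(N,T:K_1,1:K_2)$ system of \cite{ztsp}. Write $K=K_1$ and $M=K_2-K_1$, and assume throughout that
\[
2\le T<N,\qquad K\ge3,\qquad M\ge1 .
\]
Each of the $N$ servers stores the independent messages $W_{1:K_2}$, each of which is uniform on $\Fb^L$ for a finite field $\Fb$. Entropy is measured in field symbols. We call $W_{1:K}$ \emph{sensitive} and the other $M$ messages \emph{ordinary}.

To obtain $W_k$, the user sends queries $Q^{[k]}_{1:N}$ that are independent of the messages. Server $n$ returns an answer $A_n^{[k]}$, which is a function of its query and the messages, and whose length $\ell_n^{[k]}$ is determined by the query. The queries and answers must determine $W_k$. Privacy requires
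\begin{align}
Q^{[k]}_{\Tc}&\sim Q^{[k']}_{\Tc} &&\text{for } k,k'\in1:K \text{ and } |\Tc|=T,\label{priv1}\\
Q^{[k]}_{n}&\sim Q^{[k']}_{n} &&\text{for } k,k'\in1:K_2 \text{ and } n\in1:N.\label{priv2}
\end{align}
The download cost is $D=\sum_n\Eb[\ell_n^{[k]}]/L$, the rate is $1/D$, and the capacity $C$ is the supremum of the rates. We take the query sets $\Qc_n$ to be finite. This loses nothing, since queries that induce the same partition of the message space can be merged.

The next definition retains those properties of a code that Shannon-type inequalities can use.

\begin{definition}[Polymatroid code]\label{def:poly}
A polymatroid code consists of query distributions on finite sets $\Qc_{1:N}$ satisfying \eqref{priv1} and \eqref{priv2}, a number $L>0$, and a polymatroid $h$ on the ground set $\{W_1,\ldots,W_{K_2}\}\cup\{A_{n,q}:n\in1:N,\ q\in\Qc_n\}$, such that
\begin{enumerate}
\item $h(W_{\Sc})=|\Sc|L$ for all $\Sc\subseteq1:K_2$, and the whole ground set has value $K_2L$;
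\item $h(W_k,A_{1,q_1},\ldots,A_{N,q_N})=h(A_{1,q_1},\ldots,A_{N,q_N})$ for every $k$ and every $q_{1:N}$ in the support of $Q^{[k]}_{1:N}$.
\end{enumerate}
Its download cost is $D=\sum_n\Eb[h(A_{n,Q_n^{[k]}})]/L$. The supremum of $1/D$ over all polymatroid codes is denoted by $\CP$.
\end{definition}

The entropy function of an actual code gives a polymatroid code, so $C\le\CP$.

By a \emph{Shannon-type converse} we mean a proof of the following form. It takes any finite number of retrievals, whose queries may be coupled in any way independently of the messages. It then combines the polymatroid inequalities on the messages, queries and answers with the entropy relations that express independence, determinism of the answers, answer length, correctness and privacy.

Such a proof cannot give a bound below $\CP$. Indeed, given a polymatroid code, assign to each set of these variables the sum of two terms: the expected value of $h$ on its messages and answers, and the joint entropy of its queries together with the queries of its answers. This assignment is a polymatroid and satisfies the listed relations, with answer lengths $h(A_{n,q})+O(1)$. The $O(1)$ term becomes negligible when $h$ and $L$ are scaled up. Symmetry assumptions justified by space-sharing do not help either, because polymatroid codes can be space-shared by adding their functions $h$.

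\section{Main Result}\label{sec:main}

Let
\begin{align}
\nu=N-T,\quad \tau=T-1,\quad \rho=\frac TN,\quad
B_M=\frac1\nu-\sum_{i=1}^MN^{-i}=\frac{\tau}{\nu(N-1)}+\frac{N^{-M}}{N-1}.
\end{align}
In this notation, \cite[Theorem 1]{ztsp} gives $R_{\NS}\le C\le\overline R$, where
\begin{align}\label{old}
\frac1{R_{\NS}}=\frac N\nu-\rho^KNB_M,\qquad
\frac1{\overline R}=\frac N\nu-\rho^{K-1}\Big(\frac\tau\nu+B_M\Big).
\end{align}
The second scheme in \cite{ztsp} has rate below $R_{\NS}$ when $N$ is large and the other parameters are fixed. Define
\begin{align}
\Lambda=N-1-\frac{\nu}{2N},\qquad
\Delta_M=\frac1\Lambda\Big(\frac{\tau^2}{\nu}+\Big(\tau+\frac\nu2\Big)B_M\Big),\qquad
D_M=\frac N\nu-\rho^{K-2}\Delta_M,
\end{align}
and let $B_\infty,\Delta_\infty,D_\infty$ be the limits as $M\to\infty$.

\begin{theorem}\label{thm:shannon}
For the $(N,T:K_1,1:K_2)$ system with $2\le T<N$ and $3\le K_1<K_2$,
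\[
1/C\ge1/\CP\ge D_M.
\]
If $T=2$ and $N\ge2K_1$, then also $1/\CP\le D_\infty$, and hence $\CP\to1/D_\infty$ as $K_2\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:sep}
For the $(N,2:K_1,1:K_2)$ system with $K_1\ge3$, $K_2\ge K_1+4$ and $N\ge\max(10,2K_1)$,
\[
\frac1{\CP}\le D_\infty<D_\infty+\frac{(2/N)^{K_1-2}}{3000N^2}\le\frac1C .
\]
In particular, $C<\CP$.
\end{theorem}

To compare these quantities with \eqref{old}, let
\[
\lambda(R)=\frac{R-R_{\NS}}{\overline R-R_{\NS}}
\]
be the position of a rate $R$ in the gap between the earlier bounds.

\begin{theorem}\label{thm:asym}
Fix $T\ge2$, $K_1\ge3$ and $K_2\ge K_1+2$. For the $(N,T:K_1,1:K_2)$ system,
\begin{align}\label{asymP}
\lim_{N\to\infty}\lambda(\CP)=1-\frac1{2T},
\end{align}
whereas for every integer $J\ge1$,
\begin{align}\label{asymC}
1-\frac{K_1-1}{K_1T}\le\liminf_{N\to\infty}\lambda(C)\le\limsup_{N\to\infty}\lambda(C)\le\frac{(2J+7)T-(J+4)}{(2J+7-2^{-J})T}.
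\end{align}
The last expression is smaller than $1-\frac1{2T}$ when $2^J\ge2T$. Thus $C<\CP$ for all sufficiently large $N$.
\end{theorem}

The upper bounds on $C$ and $\CP$ are proved in Section \ref{sec:upper}. The lower bound on $C$ is proved in Section \ref{sec:code}, and the lower bounds on $\CP$ in Section \ref{sec:poly}. We make three observations.

\begin{enumerate}
\item For $T=2$ and $K_1=3$, the earlier bounds allow any $\lambda(C)\in[0,1]$. In the limit of Theorem \ref{thm:asym}, Shannon-type converses stop at exactly $3/4$, while $J=4$ confines $\lambda(C)$ to $[2/3,\,176/239]$, where $176/239<0.737$.
\item For $N=10$, $T=2$ and $K_1=3$ we have $D_\infty=482/387$, which gives Example \ref{ex}. Substituting the parameters $(3,2:2,1:3)$ into $D_M$ gives $21/11$, the value in \cite[Proposition 1]{ztsp}.
\item For fixed $T$, $K$ and $M\ge2$, we have $N^2B_M\to\tau$. By \eqref{old}, $N/\nu-1/R_{\NS}=O(N^{-K-1})$ and $N/\nu-1/\overline R=(\tau T^{K-1}+o(1))N^{-K}$. Consequently,
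\begin{align}\label{lambda}
\lambda(1/D)=\frac{N^K}{\tau T^{K-1}}\Big(\frac N\nu-D\Big)+o(1)\qquad\text{whenever } \frac N\nu-D=O(N^{-K}).
\end{align}
In particular, $\CP-C$ and $\overline R-R_{\NS}$ are both of order $N^{-K_1}$.
\end{enumerate}

\section{A Gentle Start}\label{sec:gentle}

This section illustrates both sides of the separation for $N=10$, $T=2$ and $K=3$. The later proofs do not depend on it.

\subsection{An example of the polymatroid}

Suppose for the moment that only sensitive messages are requested, so that the ordinary messages serve as randomness shared by the servers. Sections \ref{sec:code} and \ref{sec:poly} give a $2$-private linear scheme for this task with $L=7740$ and $964$ symbols per server. Its rate is $387/482$. The first row of Table \ref{tbl} lists the entropies of one answer.

\begin{table}[h]
\centering
\caption{Entropy of one answer given $s$ sensitive messages}\label{tbl}
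\begin{tabular}{|c||c|c|c|c|}\hline
 & $s=0$ & $s=1$ & $s=2$ & $s=3$\\\hline\hline
Linear scheme & 964 & 950 & 905 & 829\\\hline
Polymatroid & 964 & 950 & 905 & 860\\\hline
\end{tabular}
\end{table}

The same answers must also serve requests for ordinary messages. To accommodate arbitrarily many of these, the last entry has to be at least $L/9=860$, so the linear scheme falls short. We therefore declare that entry to be $860$. This is the largest value allowed by submodularity, since $950-905=905-860$. Section \ref{sec:poly} shows that, after an arbitrarily small change of the parameters, the declaration is consistent with all polymatroid inequalities on all possible answers.

\subsection{An example of the converse}

Suppose an actual code had the entropies in the second row, and consider a request for $W_1$. As in the linear scheme, let the ten answers be independent, both unconditionally and given either $W_2$ or $W_3$. They then carry $10(964-950)=140$ symbols of information about $W_2$.

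The equality $950-905=905-860$ says that, given $A_n$ and one sensitive message, the other two are independent. For each $n$, resample $W_1$ given $(A_n,W_2,W_3)$, and let $X_n$ consist of $A_n$ and the resampled message. Each $X_n$ carries $45$ symbols of information about $W_2$. The conditional independences imply that all the $X_n$ together still carry only $140$ symbols, so they are highly redundant. They also imply that the $X_n$ are independent given $W_2$, and independent given $W_3$. Each of two independent messages would thus account for the same redundancy. Lemma \ref{lem:double} rules this out: four of the $X_n$ must already carry $\frac74\cdot\frac{15}8\cdot45>147$ symbols about $W_2$.

\section{Capacity Upper Bounds}\label{sec:upper}

We use Han's inequality \cite{han} in the following form. For a polymatroid on $N$ elements, the average value $a(t)$ on subsets of size $t$ is concave in $t$, with $a(0)=0$. This follows by averaging the submodular inequality.

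\subsection{Converse proof of Theorem \ref{thm:shannon}}

This subsection applies to any polymatroid code, with entropies conditioned on the queries read as expected values of $h$. For $t\le T$ and $s\in0:K$, let $f_t(s)$ be the average of
\[
H(A^{[k]}_{\Tc}\mid W_{\Sc},Q^{[k]}_{1:N})/L
\]
over $|\Tc|=t$ and $\Sc\subseteq1:K$ with $|\Sc|=s$. By \eqref{priv1}, each term is the same for all $k\in1:K$. For $s\le K-1$, let $g(s)$ be the corresponding average with $\Tc=1:N$, taken also over $k\in(1:K)\setminus\Sc$. Define
\begin{align}
d'&=\frac N\nu-g(K-3),\qquad d=\frac N\nu-g(K-2),\qquad b=\frac1\nu-f_1(K-1),\\
\sigma&=B_M+\frac dN-2b,\qquad \epsilon=2f_1(K-1)-f_1(K-2)-f_1(K).\label{sigma}
\end{align}

\begin{lemma}\label{lem:shannon}
Every polymatroid code, and hence every code, satisfies
\begin{align}
&\frac N\nu-D\le\rho^{K-3}d',\qquad d'\le\rho d,\label{S1}\\
&(N-1)d\le\frac{\tau^2}\nu+\tau B_M+\nu b,\quad\text{or equivalently}\quad \Lambda d+\frac\nu2\sigma\le\Lambda\Delta_M,\label{S2}\\
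&\sigma\ge\epsilon+f_1(K-2)-\frac{g(K-2)}N\ge\epsilon\ge0.\label{S3}
\end{align}
\end{lemma}

\begin{proof}
Correctness gives $g(s-1)\ge1+f_T(s)$ for $s\in1:K$. For $s\le K-1$, Han's inequality gives
\begin{align}\label{han}
Nf_1(s)\ge g(s),\qquad f_T(s)\ge\rho g(s),\qquad (N-1)f_T(s)\ge\tau g(s)+\nu f_1(s).
\end{align}
Since $N/\nu=1+\rho N/\nu$, it follows that $N/\nu-g(s-1)\le\rho\,(N/\nu-g(s))$ for $s\in1:K-1$. Together with $D\ge g(0)$, this proves \eqref{S1}.

For $k\in K:K_2$, let $\omega_k$ be the average over the servers of the entropy of one answer given its query and $W_{1:k}$, divided by $L$. By \eqref{priv2} it does not depend on the request. A request for $W_k$ with $k>K$ shows that $N\omega_{k-1}\ge1+\omega_k$. Therefore
\begin{align}\label{ord}
f_T(K)\ge f_1(K)=\omega_K\ge\sum_{i=1}^MN^{-i}=\frac1\nu-B_M .
\end{align}
Thus $g(K-1)\ge1+1/\nu-B_M$, and the last inequality in \eqref{han} yields
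\[
(N-1)\big(g(K-2)-1\big)\ge\tau\Big(1+\frac1\nu-B_M\Big)+1-\nu b .
\]
This rearranges to the first form of \eqref{S2}. The second form follows by eliminating $b$ with \eqref{sigma}.

Finally, the independence of the messages gives, for distinct $i,j\notin\Sc$ and a single answer $A$,
\begin{align}\label{eps}
I(W_i;W_j\mid A,W_{\Sc})=H(A|W_{\Sc},W_i)+H(A|W_{\Sc},W_j)-H(A|W_{\Sc})-H(A|W_{\Sc},W_i,W_j).
\end{align}
Its normalized average over $\Sc=(1:K)\setminus\{i,j\}$ is $\epsilon$, so $\epsilon\ge0$. Since $\sigma=2f_1(K-1)-g(K-2)/N-(1/\nu-B_M)$, the rest of \eqref{S3} follows from \eqref{ord} and \eqref{han}.
\end{proof}

The inequality $\epsilon\ge0$ is the step introduced in \cite{ztsp} to obtain $11/21$. Lemma \ref{lem:shannon} gives $d\le\Delta_M$ and hence $D\ge D_M$, which is the converse part of Theorem \ref{thm:shannon}. For fixed $T$, $K$ and $M\ge2$ we have $N^2\Delta_M\to\tau(\tau+\frac12)$, so \eqref{lambda} also gives $\limsup\lambda(\CP)\le1-\frac1{2T}$.

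\subsection{A non-Shannon-type inequality}

The next lemma uses the copy construction of Zhang and Yeung \cite{zy}.

\begin{lemma}\label{lem:double}
Let $X_{1:N},V,V'$ be finite random variables, with $V$ and $V'$ independent. Let $G(m)$ be the average of $I(X_{\Mc};V)$ over $|\Mc|=m$, and for $Z\in\{V,V'\}$ let
\[
\sigma_Z=\frac1N\Big(\sum_{n=1}^NH(X_n|Z)-H(X_{1:N}|Z)\Big).
\]
Then for all integers $1\le m\le r\le N-m$,
\[
G(2m)\ge\Big(2-\frac mr\Big)G(m)-\frac{mN}{N-r}\,\sigma_V-m\,\sigma_{V'} .
\]
\end{lemma}

\begin{proof}
Choose disjoint sets $\Mc,\Rc\subseteq1:N$ of sizes $m$ and $r$, and then $\Mc'\subseteq\Rc$ of size $m$, all uniformly at random. Below, $\Eb$ denotes an average over these sets. We have
\begin{align}\label{split}
I(X_{\Mc\cup\Mc'};V)\ge I(X_{\Mc};V)+I(X_{\Mc'};V)-I(X_{\Mc};X_{\Mc'}),
\end{align}
so it suffices to bound the last term.

Fix $\Mc$ and $\Rc$, and put $\eta=I(X_{\Mc};X_{\Rc}|V)$. Let $Y$ satisfy $(Y,V,X_{\Rc})\sim(X_{\Mc},V,X_{\Rc})$ and be independent of $V'$ given $(V,X_{\Rc})$. Because $V$ and $V'$ are independent,
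\begin{align}
I(Y;V')&\le I(Y;V'|V)\le I(Y;X_{\Rc},V'|V)=\eta,\\
I(Y;X_{\Rc},V')&\le I(Y;X_{\Rc},V)=I(X_{\Mc};V)+\eta .
\end{align}
A convex combination of these two bounds, with weights $1-\frac mr$ and $\frac mr$, is
\begin{align}\label{copy}
I(Y;V')+\frac mrI(Y;X_{\Rc}|V')\le\eta+\frac mrI(X_{\Mc};V).
\end{align}
Next,
\[
I(X_{\Mc};X_{\Mc'})=I(Y;X_{\Mc'})\le I(Y;V')+H(X_{\Mc'}|V')-H(X_{\Mc'}|Y,V').
\]
The variable $Y$ does not depend on $\Mc'$. By Han's inequality, the average of the last entropy over $\Mc'$ is at least $\frac mrH(X_{\Rc}|Y,V')$. Let $a_Z(t)$ be the average of $H(X_{\Tc}|Z)$ over $|\Tc|=t$. Using \eqref{copy}, we obtain
\begin{align}\label{cross}
\Eb\,I(X_{\Mc};X_{\Mc'})\le\Eb\,\eta+\frac mrG(m)+a_{V'}(m)-\frac mra_{V'}(r).
\end{align}
The concavity of $a_V$ and $a_{V'}$ gives
\begin{align*}
a_{V'}(m)-\frac mra_{V'}(r)&\le m\,a_{V'}(1)-\frac mNa_{V'}(N)=m\sigma_{V'},\\
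\Eb\,\eta=a_V(m)+a_V(r)-a_V(m+r)&\le m\,a_V(1)-\frac m{N-r}\big(a_V(N)-a_V(r)\big)\le\frac{mN}{N-r}\sigma_V,
\end{align*}
where the last step uses $a_V(r)\le r\,a_V(1)$. Substituting into \eqref{cross} and averaging \eqref{split} completes the proof.
\end{proof}

We apply this inequality to answers that have been augmented with resampled versions of the requested message.

\begin{lemma}\label{lem:G}
For every actual code there are non-negative numbers $G(1),\ldots,G(N)$ such that
\begin{align}
G(1)&\ge b-\frac dN,\label{G1}\\
G(2m)&\ge\Big(2-\frac mr\Big)G(m)-m\Big(1+\frac N{N-r}\Big)\sigma,&& 1\le m\le r\le N-m,\label{G2}\\
G(m)&\le d-d'+3m\sigma,&& m\in1:N.\label{G3}
\end{align}
\end{lemma}

\begin{proof}
Choose distinct $k,i,j\in1:K$ uniformly, and let $A_{1:N}$ be the answers to a request for $W_k$. All information quantities in this proof are divided by $L$, and are conditioned on $(k,i,j)$, the queries, and the other $K-3$ sensitive messages. For each value of the conditioning, $W_k,W_i,W_j$ are independent. By \eqref{eps} and privacy, each of
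\begin{align}\label{three}
I(W_k;W_i|A_n,W_j),\qquad I(W_k;W_j|A_n,W_i),\qquad I(W_i;W_j|A_n,W_k)
\end{align}
has average $\epsilon$ over $n$.

For each $n$, use fresh randomness to draw $\tilde W_n$ from the conditional distribution of $W_k$ given $(A_n,W_i,W_j)$. Set $X_n=(A_n,\tilde W_n)$, $V=W_i$ and $V'=W_j$, and define $G$ as in Lemma \ref{lem:double}. That lemma is linear in the entropies, so it remains valid under our conditioning.

First, $I(X_n;W_i)=I(A_n,W_k;W_i)=I(A_n;W_i|W_k)$. Hence $G(1)=f_1(K-2)-f_1(K-1)$, and \eqref{G1} follows from \eqref{han}.

Second, the construction of the $\tilde W_n$ gives
\begin{align*}
H(X_n|W_i)&=H(A_n|W_i)+H(W_k|A_n,W_i),\\
H(X_{1:N}|W_i)&\ge H(A_{1:N}|W_i)+\sum_nH(W_k|A_n,W_i,W_j).
\end{align*}
Thus $\sigma_V\le f_1(K-2)-g(K-2)/N+\epsilon\le\sigma$ by \eqref{S3}. The same holds for $\sigma_{V'}$, and Lemma \ref{lem:double} gives \eqref{G2}.

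Third, $A_{1:N}$ determines $W_k$, so
\begin{align}
I(X_{\Mc};W_i)&\le I(A_{1:N};W_i)+I(\tilde W_{\Mc};W_i,W_j|A_{1:N})\notag\\
&\le I(A_{1:N};W_i)+\sum_{n\in\Mc}\big(H(\tilde W_n|A_n,W_k)-H(\tilde W_n|A_n,W_i,W_j)\big)\notag\\
&=I(A_{1:N};W_i)+\sum_{n\in\Mc}I(\tilde W_n;W_i,W_j|A_n,W_k).\label{sum}
\end{align}
The first term equals $g(K-3)-g(K-2)=d-d'$. By the chain rule, the $n$-th summand is at most
\[
I(W_i;W_j|A_n,W_k)+I(\tilde W_n;W_i|A_n,W_k,W_j)+I(\tilde W_n;W_j|A_n,W_k,W_i).
\]
The middle term is at most $H(\tilde W_n|A_n,W_j)-H(\tilde W_n|A_n,W_i,W_j)=I(W_k;W_i|A_n,W_j)$, and the last term is bounded symmetrically. The summand is therefore at most the sum of the three quantities in \eqref{three}. Averaging \eqref{sum} over $\Mc$ and using $\epsilon\le\sigma$ proves \eqref{G3}.
\end{proof}

\subsection{Converse proof of Theorem \ref{thm:sep}}

Let $T=2$, $N\ge10$ and $M\ge4$. With $r=8$, inequality \eqref{G2} gives $G(2)\ge\frac{15}8G(1)-6\sigma$ and $G(4)\ge\frac74G(2)-12\sigma$. By \eqref{G1} and \eqref{G3},
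\begin{align}\label{key}
\frac{105}{32}\Big(b-\frac dN\Big)\le d-d'+\frac{69}2\sigma .
\end{align}
Put $P=2N^2-3N+2$. Then $\Lambda=P/(2N)$ and
\begin{align}\label{T2}
\Delta_\infty=\frac{N(3N-2)}{(N-1)(N-2)P},\qquad
\frac12\Big(B_\infty-\frac{\Delta_\infty}N\Big)=\frac1P,\qquad
(1-\rho)\Delta_\infty=\frac{3N-2}{(N-1)P}\le\frac{28}{9P}.
\end{align}

Suppose that a code has $D\le D_\infty+\rho^{K-2}\zeta$, where $\zeta=1/(3000N^2)$. By \eqref{S1}, $d'\ge\rho(\Delta_\infty-\zeta)$, and $e=d-\Delta_\infty+\zeta$ is non-negative. By \eqref{S2},
\[
\Lambda e+\frac\nu2\sigma\le\Lambda(\Delta_M-\Delta_\infty)+\Lambda\zeta=\frac{N^{1-M}}{2(N-1)}+\Lambda\zeta .
\]
Since $1\le\Lambda/\nu\le9/8$, multiplying by $2/\nu$ gives
\begin{align}\label{small}
e+\sigma\le\frac{N^{1-M}}{(N-1)(N-2)}+\frac94\zeta\le\Big(\frac1{720}+\frac3{4000}\Big)\frac1{N^2}.
\end{align}
On the other hand, \eqref{sigma} and \eqref{T2} give
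\[
d-d'\le\frac{28}{9P}+e,\qquad
b-\frac dN=\frac12\Big(B_M-\frac dN-\sigma\Big)\ge\frac1P-\frac e{2N}-\frac\sigma2 .
\]
Substituting these into \eqref{key} yields
\[
\frac{49}{288P}=\Big(\frac{105}{32}-\frac{28}9\Big)\frac1P\le37(e+\sigma).
\]
The left side exceeds $0.085/N^2$ because $P<2N^2$. The right side is less than $0.080/N^2$ by \eqref{small}. This contradiction proves the bound on $1/C$. \qed

\subsection{Converse proof of Theorem \ref{thm:asym}}

Fix $T,K,M,J$ with $M\ge2$. Since $C\ge R_{\NS}>\nu/N$, it suffices to consider codes with $D\le N/\nu$. For these, Lemma \ref{lem:shannon} gives $0\le d'\le d\le\Delta_M$ and $0\le\sigma\le2\Lambda\Delta_M/\nu$. Hence $d$, $\sigma$, $b$, and the $G(m)$ with $m\le2^J$ are all $O(N^{-2})$, uniformly over the codes.

Take $r=\lfloor\sqrt N\rfloor$ in \eqref{G2}. For $m=1,2,4,\ldots,2^{J-1}$,
\[
\frac{G(2m)}{2m}\ge\frac{G(m)}m-\sigma-o(N^{-2}).
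\]
Summing these and using \eqref{G1} and \eqref{G3}, we get $b\le2^{-J}d+(J+3)\sigma+o(N^{-2})$. Moreover, \eqref{sigma} and \eqref{S2} give
\[
\sigma=\tau N^{-2}-2b+o(N^{-2}),\qquad d\le\tau^2N^{-2}+b+o(N^{-2}).
\]
Eliminating $\sigma$ and $b$,
\[
(2J+7-2^{-J})N^2d\le(2J+7)\tau^2+(J+3)\tau+o(1).
\]
By \eqref{S1} and \eqref{lambda}, $\lambda(1/D)\le N^2d/(\tau T)+o(1)$. This proves the upper bound in \eqref{asymC}. That bound is less than $1-\frac1{2T}$ exactly when $2^J>2T-1$. \qed

\section{The Partially Masked Scheme}\label{sec:code}

This section gives a linear scheme for the sensitive messages, in which the servers share a random mask $U$. It follows the layered construction of Sun and Jafar \cite{sjT}. The mask plays the role that the interference from ordinary messages plays in the block cancellation scheme of \cite{ztsp}.

\subsection{Specifying the parameters}

A \emph{sum of type} $\Kc$, for non-empty $\Kc\subseteq1:K$, is a sum of one linear form in $W_i$ for each $i\in\Kc$. For each type of size $s$, every server returns $u_s$ \emph{plain} sums and $v_s$ \emph{masked} sums. Given a rational $\theta\in(0,1)$, we set
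\begin{align}
(u_s,v_s)=\begin{cases}
\big(\frac{\tau+\theta}T(T/\nu)^{K-1-s},\ 0\big),& s\le K-2,\\
(\theta,\ 1-\theta),& s=K-1,\\
(0,\ \nu/\tau),& s=K.
\end{cases}
\end{align}
After the mask is canceled, $T$ servers provide $t_s=Tu_s+\tau v_s$ sums of each type of size $s$, and all servers provide $p_s=Nu_s+(N-1)v_s$. With sums over $s\in1:K$, define
\begin{align}
&\mu_j=\sum_s\binom jsu_s,\qquad z_0=\sum_s\binom Ksv_s,\qquad x_0=\mu_K+z_0,\qquad L_0=\sum_s\binom{K-1}{s-1}p_s,\\
&w=\mu_K-2\mu_{K-1}+\mu_{K-2},\qquad z=z_0+2w,\qquad x=x_0+w,\qquad L=L_0+\nu w .
\end{align}
Here $x_0$, $z_0$ and $L_0$ are the answer length, mask length and message length of the present scheme. The number $w\ge0$ counts the plain sums at one server that involve two given messages. The numbers $x$, $z$ and $L$ are used in Section \ref{sec:poly}. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:par}
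The parameters have the following properties.
\begin{enumerate}
\item $p_s=t_s+t_{s+1}$ for $s\le K-1$. Moreover, $L_0=\nu x_0+t_1$ and $L=\nu x+t_1$.
\item If $T=2$ and $N\ge2K$, there is a sequence of rational $\theta\in(0,1)$ along which $(N-1)z>L$ and $Nx/L\to D_\infty$.
\item For fixed $T,K,\theta$ and $N\to\infty$,
\[
(N-1)z_0-L_0=(1-K\theta)N+O(1),\qquad (N-1)z-L=(1-2\theta)N+O(1),
\]
and both $Nx_0/L_0$ and $Nx/L$ equal $N/\nu-\big(\tau(\tau+\theta)T^{K-2}+o(1)\big)N^{-K}$.
\end{enumerate}
\end{lemma}

In the constructions we multiply all $u_s$ and $v_s$ by a common factor to make them integers. This changes neither the download costs nor the signs of $(N-1)z_0-L_0$ and $(N-1)z-L$.

\subsection{Encoding, decoding, privacy, and performance}

A \emph{layout} $\Phi$ for types of size $s$ assigns to each server a matrix with $u_s$ plain rows and $v_s$ masked rows. For a set $\Tc$ of servers, let $\Phi[\Tc]$ consist of their plain rows, together with the masked rows of each server other than $\min\Tc$ minus the corresponding rows of server $\min\Tc$.

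Choose layouts $\Phi^s$ for size $s\in1:K$, and $\Psi^s$ for size $s+1\in2:K$, both with $p_s$ columns, such that
\begin{align}\label{generic}
\Phi^s[1:N]\quad(s\le K)\qquad\text{and}\qquad\begin{pmatrix}\Phi^s[\Tc]\\ \Psi^s[\Tc]\end{pmatrix}\quad(s\le K-1,\ |\Tc|=T)
\end{align}
are invertible. These matrices are square by Lemma \ref{lem:par}, and each of them alone can be made the identity. The product of their determinants is thus a nonzero polynomial in the entries, so the layouts exist over a large enough field.

\medskip
\noindent\textbf{Encoding:} Let the request be $W_k$ with $k\in1:K$.
\begin{enumerate}
\item \textit{Precoding:} Set $W_i^*=S_iW_i$, where $S_{1:K}$ are independent and uniform invertible $L_0\times L_0$ matrices. Partition $W_k^*$ into segments $W_k^*(\Kc)$ of length $p_{|\Kc|}$, one for each $\Kc\ni k$. For $i\ne k$, take disjoint segments $W_i^*(\Kc)$ of length $p_{|\Kc|}$, one for each $\Kc$ with $i\in\Kc$ and $k\notin\Kc$. They fit by the definition of $L_0$.
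\item \textit{Forming sums:} The sums of type $\{k\}$ are $\Phi^1W_k^*(\{k\})$. For $\Kc\not\ni k$ of size $s\ge1$, let $Y_{\Kc}=\sum_{i\in\Kc}W_i^*(\Kc)$. The sums of types $\Kc$ and $\Kc\cup\{k\}$ are, respectively,
\[
\Phi^sY_{\Kc}\qquad\text{and}\qquad\Phi^{s+1}W_k^*(\Kc\cup\{k\})+\Psi^sY_{\Kc},
\]
where each server uses its own rows of the layouts.
\item \textit{Masking:} Every server adds $U+S_0W_{1:K}$ to its vector of $z_0$ masked sums. The user chooses the matrix $S_0$ uniformly. The mask $U$ is uniform on $\Fb^{z_0}$, independent of $W_{1:K}$, and the same for all possible queries.
\end{enumerate}
The query to a server is the resulting matrix of coefficients of $W_{1:K}$ in its answer.

\medskip
\noindent\textbf{Decoding and correctness:} Subtracting the masked sums of server $1$ from those of the other servers removes $U+S_0W_{1:K}$. Since each $\Phi^s[1:N]$ is invertible, the user obtains every $Y_{\Kc}$, and then every segment of $W_k^*$.

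\medskip
\noindent\textbf{Privacy:} The queries to a set $\Tc$ of $T$ servers are equivalent to the coefficients of three lists: the plain sums, the differences of the masked sums, and the masked sums of server $\min\Tc$. Because of $S_0$, the third list is uniform and independent of the first two. By \eqref{generic}, the $\sum_{\Kc\ni i}t_{|\Kc|}$ forms in $W_i^*$ that occur in the first two lists are linearly independent. As forms in $W_i$ they are therefore a uniformly distributed independent tuple, independently for each $i$. This distribution does not depend on $k$, which proves \eqref{priv1}.

The same argument shows that the distribution of a single query depends on neither $k$ nor the server. The linear independence also shows that the answer $A$ to any fixed query satisfies
\begin{align}\label{single}
H(A|W_{\Sc})=x_0-\mu_{|\Sc|},\qquad\Sc\subseteq1:K .
\end{align}

\medskip
\noindent\textbf{Performance:} If $(N-1)z_0\ge L_0$, the scheme extends to a two-level code. Replace $U$ by $S'W_{K+1:K_2}$, where $S'$ is a uniform matrix included in every query. To request an ordinary message, split it into $N-1$ pieces of length at most $z_0$ and draw one single-server query. Send it to server $N$, and send it to each server $n<N$ with the $n$-th piece added to the masked sums, as in \cite{chor}. The differences of the answers reveal the message, and \eqref{priv2} holds because $S'$ is uniform.

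The download cost is $Nx_0/L_0$. By Lemma \ref{lem:par}, any $\theta<1/K$ is admissible for large $N$. Then \eqref{lambda} gives $\liminf\lambda(C)\ge(\tau+\theta)/T$, and letting $\theta\to1/K$ proves the lower bound in \eqref{asymC}.

\section{The Polymatroid Code}\label{sec:poly}

The code above needs $(N-1)z_0\ge L_0$. The next proposition replaces this condition by $(N-1)z>L$, which for large $N$ allows $\theta$ to approach $1/2$ instead of $1/K$.

\begin{prop}\label{prop:poly}
If $(N-1)z>L$, then for every $M\ge1$ there is a polymatroid code with download cost at most $Nx/L$.
\end{prop}

\subsection{The sensitive messages}

Call a pair consisting of a server and a query that it can receive in the scheme with mask $U$ a \emph{base query}. Give the base queries $\alpha$ distinct labels $\xi_\alpha$ in a second finite field $\Fb'$. We attach to them a polynomial scheme of the kind used in \cite{fghk}.

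Let $W'_{1:K}$ be uniform on $(\Fb')^\nu$ and let $Z_0,Z_1$ be uniform on $\Fb'$, all independent. An \emph{extended query} is a pair $e=(\alpha,\mathbf r)$ with $\mathbf r\in(\Fb')^{K\nu}$. It has two answers: the base answer to $\alpha$, and the second answer
\[
Z_0+\xi_\alpha Z_1+\langle\mathbf r,W'_{1:K}\rangle .
\]
Let $\Ec$ be the set of extended queries.

For a request $k\in1:K$, draw the base queries $\alpha_{1:N}$ and a uniform vector polynomial $\mathbf f$ of degree less than $T$. Set $\mathbf r_n=\mathbf f(\xi_{\alpha_n})$, and for $n\le\nu$ add to it the unit vector that selects the $n$-th symbol of $W'_k$. Given the base queries, any $T$ of the $\mathbf r_n$ are independent and uniform, so \eqref{priv1} holds. The second answers of the last $T$ servers determine the polynomial $Z_0+\xi Z_1+\langle\mathbf f(\xi),W'_{1:K}\rangle$, whose degree is less than $T$. The other second answers then reveal $W'_k$.

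For $\Sc\subseteq1:K$ and $\Ac\subseteq\Ec$, define
\[
F(\Sc,\Ac)=H(\text{base answers of }\Ac\mid W_{\Sc})+w\,H(\text{second answers of }\Ac\mid W'_{\Sc}),
\]
where each entropy is measured in symbols of its own field. Each term is a joint entropy minus a modular function of $\Sc$, and is therefore submodular on the disjoint union of $1:K$ and $\Ec$. For $e\in\Ec$, and for any set $\Ac$ of $N$ extended queries that can be drawn for the request $k$,
\begin{align}\label{Fdec}
F(\emptyset,\{e\})=x,\qquad F(\emptyset,\Ac)-F(\{k\},\Ac)=L_0+\nu w=L .
\end{align}
Since the labels are distinct, $F(1:K,\Ac)=z$ if $\Ac$ involves at least two base queries, and $F(1:K,\Ac)=z-w$ if it involves exactly one. Let $F^*$ be obtained from $F$ by raising the latter values to $z$. This is the change made in Table \ref{tbl}, and it does not affect \eqref{Fdec}.

\begin{lemma}\label{lem:F}
The function $F^*$ is submodular, and $F^*(\Sc,\Ac)\ge z$ whenever $\Ac\ne\emptyset$.
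\end{lemma}

\begin{proof}
It suffices to check submodularity when two new elements are added to a pair $(\Sc,\Ac)$. Only three cases involve a changed value.
\begin{enumerate}
\item Both elements lie in $\Ec$, and $\Sc=1:K$. The function $F^*(1:K,\cdot)$ is $z$ times the indicator of being non-empty, which is submodular.
\item The elements are $i\in1:K$ and $e\in\Ec$, and $\Sc\cup\{i\}=1:K$. We need
\[
F(\Sc,\Ac\cup\{e\})-F(\Sc,\Ac)\ge F^*(1:K,\Ac\cup\{e\})-F^*(1:K,\Ac).
\]
If $\Ac\ne\emptyset$, the right side is zero. If $\Ac=\emptyset$, it is $z$, and by \eqref{single} the left side is $z_0+\mu_K-\mu_{K-1}+w\ge z_0+2w=z$.
\item The elements are $i,j\in1:K$, $\Sc\cup\{i,j\}=1:K$, and $\Ac$ involves exactly one base query. By \eqref{single}, the base term of $F$ satisfies this submodular inequality with slack $\mu_K-2\mu_{K-1}+\mu_{K-2}=w$. The slack absorbs the increase.
\end{enumerate}
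Since $F^*(\cdot,\emptyset)=0$, submodularity implies that $F^*$ is non-increasing in $\Sc$. Hence $F^*(\Sc,\Ac)\ge F^*(1:K,\Ac)=z$ for $\Ac\ne\emptyset$.
\end{proof}

\subsection{Queries, correctness, and performance}

To add the ordinary messages, we take many copies of the structure above and let each ordinary request visit $N$ different copies. The copies are arranged so that any small collection of them is connected like a forest. We then pass from a submodular function to a polymatroid by minimizing over supersets, as in Hrushovski's predimension construction \cite{hru}.

\medskip
\noindent\textbf{Queries and privacy:} Let $\delta=z-L/(N-1)>0$ and $\kappa_0=\lceil K_2L/\delta\rceil$. All query probabilities are rational, so there is a finite list of tuples $e^i_{1:N}\in\Ec^N$ whose uniformly chosen member is distributed as the extended queries for request $1$.

Take one generator $\gamma_{k,i,n}$ for each $k\in K+1:K_2$, each list index $i$ and each $n\in1:N$. Free groups are residually finite, so these generators can be mapped into a finite group $\Gamma$ in which no non-empty reduced word of length at most $4\kappa_0$ becomes the identity. The elements of $\Gamma$ index the copies. A query is a pair $(c,e)\in\Gamma\times\Ec$, which we identify with its answer in the ground set.
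\begin{itemize}
\item For $k\le K$, draw $c$ uniformly, draw extended queries $e_{1:N}$ for the request $k$, and send $(c,e_n)$ to server $n$.
\item For $k>K$, draw $c$ and $i$ uniformly, and send $(c\gamma_{k,i,n},e^i_n)$ to server $n$. Denote this set of $N$ answers by $O(k,i,c)$.
\end{itemize}
Condition \eqref{priv1} is inherited from the extended queries. In both cases a single server sees a uniform copy and an independent extended query with the same distribution, so \eqref{priv2} holds.

\medskip
\noindent\textbf{The polymatroid:} Let $X$ be a set of messages and answers. Write $\mathrm{msg}(X)$ for its number of messages, $\Sc$ for the indices of its sensitive messages, and $\Ac_c=\{e:(c,e)\in X\}$. Let $\kappa(X)$ be the number of copies $c$ with $\Ac_c\ne\emptyset$. Let $\mathrm{ord}(X)$ be the number of triples $(k,i,c)$ with $O(k,i,c)\cup\{W_k\}\subseteq X$. Define
\begin{align}
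\phi(X)&=L\,\mathrm{msg}(X)+\sum_{c\in\Gamma}F^*(\Sc,\Ac_c)-L\,\mathrm{ord}(X),\\
h(X)&=\min\Big(\{K_2L\}\cup\{\phi(X'):X'\supseteq X,\ \kappa(X')\le\kappa_0\}\Big).
\end{align}
The indicator of containing a fixed set is supermodular, so $\phi$ is submodular by Lemma \ref{lem:F}. We claim that
\begin{align}\label{forest}
\phi(X)\ge L\,\mathrm{msg}(X)+\delta\,\kappa(X)\qquad\text{whenever }\kappa(X)\le2\kappa_0 .
\end{align}
To see this, form a bipartite multigraph on the triples counted by $\mathrm{ord}(X)$ and the copies counted by $\kappa(X)$, joining $(k,i,c)$ to $c\gamma_{k,i,n}$ by an edge labeled $\gamma_{k,i,n}$ for each $n$. Distinct edges at a vertex have distinct labels. A cycle would therefore give a non-empty reduced word of length at most $4\kappa_0$ that equals the identity in $\Gamma$. Hence the graph is a forest, and counting its edges gives $(N-1)\,\mathrm{ord}(X)\le\kappa(X)$. Since $\sum_cF^*(\Sc,\Ac_c)\ge z\,\kappa(X)$, the claim follows.

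The function $h$ is non-decreasing by definition. To check submodularity, take two sets $X$ and $Y$. If one of them has value $K_2L$, the inequality follows from monotonicity and $h\le K_2L$. Otherwise let $X'$ and $Y'$ attain the two minima, so that
\[
h(X)+h(Y)\ge\phi(X'\cup Y')+\phi(X'\cap Y').
\]
The second term is at least $h(X\cap Y)$. The first is at least $h(X\cup Y)$ if $\kappa(X'\cup Y')\le\kappa_0$. If not, then $\kappa_0<\kappa(X'\cup Y')\le2\kappa_0$, and \eqref{forest} gives $\phi(X'\cup Y')\ge K_2L\ge h(X\cup Y)$.

By \eqref{forest}, $h(X)\ge L\,\mathrm{msg}(X)$ for all $X$, and taking $X'=X$ gives equality when $X$ contains no answers. Thus $h$ is a polymatroid that satisfies item 1 of Definition \ref{def:poly}.

\medskip
\noindent\textbf{Correctness:} Let $X$ be a possible set of $N$ answers for the request $k$. Then $\phi(X\cup\{W_k\})\le\phi(X)$. For $k\le K$ this follows from \eqref{Fdec}, and for $k>K$ it holds because adding $W_k$ increases $\mathrm{ord}$. By submodularity, $\phi(X'\cup\{W_k\})\le\phi(X')$ for every $X'\supseteq X$. Adding $W_k$ does not change $\kappa$, so $h(X\cup\{W_k\})=h(X)$. This is item 2 of Definition \ref{def:poly}.

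\medskip
\noindent\textbf{Performance:} By \eqref{Fdec}, every single answer has $h\le\phi=x$. The download cost is thus at most $Nx/L$, which proves Proposition \ref{prop:poly}. \qed

\medskip
For $T=2$ and $N\ge2K$, Proposition \ref{prop:poly} and item 2 of Lemma \ref{lem:par} give $1/\CP\le D_\infty$. This completes the proofs of Theorems \ref{thm:shannon} and \ref{thm:sep}. For general $T$, item 3 shows that any $\theta<1/2$ is admissible for large $N$. Then \eqref{lambda} gives $\liminf\lambda(\CP)\ge(\tau+\theta)/T$. Letting $\theta\to1/2$ proves \eqref{asymP} and completes the proof of Theorem \ref{thm:asym}.

\section{Conclusion}

For two-level PIR with $T_1\ge2$, $T_2=1$, at least three sensitive messages and at least two ordinary ones, we found the many-server limit of Shannon-type converses and proved that the capacity lies strictly below it. For $T_1=2$ we also gave an explicit range of systems, starting at ten servers, in which the separation holds. A general capacity characterization, or a computer-aided search for one, must therefore use non-Shannon-type inequalities or auxiliary variables such as the copies in Section \ref{sec:upper}. The exact capacity of these systems is not determined here, and we do not know whether the lower bound in \eqref{asymC} is tight. The polymatroid construction relies on $T_2=1$, because the answers to an ordinary request are placed in different copies. Its extension to $T_2\ge2$ is left open.

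\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:par}]
\textit{Item 1.} The definitions give $p_s=t_s+\nu(u_s+v_s)$ for all $s$, and $t_{s+1}=\nu(u_s+v_s)$ for $s\le K-1$. Hence $p_s=t_s+t_{s+1}$, and
\[
L_0=t_1+\nu\sum_{s=1}^K\left(\binom{K-1}s+\binom{K-1}{s-1}\right)(u_s+v_s)=t_1+\nu x_0 .
\]
Adding $\nu w$ gives $L=\nu x+t_1$. It follows that
\begin{align}\label{app}
\frac{Nx}L=\frac N\nu-\frac{Nt_1}{\nu L},\qquad (N-1)z-L=\tau x-(N-1)(x-z)-t_1,
\end{align}
and the same identities hold for $(x_0,z_0,L_0)$. We also have
\[
t_1=(\tau+\theta)(T/\nu)^{K-2},\qquad x_0-z_0=\mu_K,\qquad x-z=2\mu_{K-1}-\mu_{K-2}.
\]

\textit{Item 2.} Let $T=2$, $v=1-\theta$ and $y=\frac{t_1}\nu(N/2)^{K-2}$. The number $u_s$ equals $\frac{t_1}\nu(\nu/2)^s$ for $s\le K-2$. It is smaller than this expression by $v/2$ for $s=K-1$, and by $\nu(2-v)/4$ for $s=K$. By the binomial theorem,
\[
\mu_{K-2}+\frac{t_1}\nu=y,\qquad \mu_{K-1}+\frac{t_1}\nu=\frac{Ny-v}2,\qquad \mu_K+\frac{t_1}\nu=\frac{N^2y-2Kv-\nu(2-v)}4 .
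\]
Using $z_0=Kv+\nu$ and $L/\nu=x+t_1/\nu$, we obtain
\[
\frac L\nu=\frac{(N^2-2N+2)y+Nv}2,\qquad \frac L\nu-z=(N-1)y-v .
\]
The condition $(N-1)z>L$ is equivalent to $(N-1)(L/\nu-z)<L/\nu$, and hence to $v/(\nu y)>N/(3N-2)$. As $\theta$ runs through $(0,1)$, the ratio
\[
\frac v{\nu y}=\frac{1-\theta}{1+\theta}\Big(1-\frac2N\Big)^{K-2}
\]
runs continuously through $(0,(1-2/N)^{K-2})$. Since $K\le N/2$ and $(1-2/N)^{N/2-1}>\exp(-1)>1/3$,
\[
\Big(1-\frac2N\Big)^{K-2}\ge\Big(1-\frac2N\Big)^{N/2-2}>\frac N{3(N-2)}>\frac N{3N-2}.
\]
We can thus let $v/(\nu y)$ decrease to $N/(3N-2)$ through rational $\theta$. In the limit, $L/(\nu y)=(N-1)(2N^2-3N+2)/(3N-2)$, so $Ny/L$ tends to $\Delta_\infty$ by the first identity in \eqref{T2}, which holds for all $N\ge3$. By \eqref{app}, $Nx/L=N/\nu-\rho^{K-2}Ny/L\to D_\infty$.

\textit{Item 3.} Here $u_s=O(1/N)$ for $s\le K-2$. Therefore $x_0-z_0=K\theta+O(1/N)$ and $x-z=2\theta+O(1/N)$. Both $x_0$ and $x$ equal $N/\tau+O(1)$, and both $L_0$ and $L$ equal $N^2/\tau+O(N)$. Substituting these estimates into \eqref{app} gives the claims.
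\end{proof}

\begin{thebibliography}{99}

\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol. 45, no. 6, 1998.

\bibitem{sj} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 7, 2017.

\bibitem{sjT} H. Sun and S. A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 4, 2018.

\bibitem{yao} X. Yao, N. Liu, and W. Kang, ``The capacity of private information retrieval under arbitrary collusion patterns,'' arXiv:2001.03843.

\bibitem{sjMDS} H. Sun and S. A. Jafar, ``Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.,'' arXiv:1701.07807.

\bibitem{tsc} C. Tian, H. Sun, and J. Chen, ``A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems,'' arXiv:2301.02155.

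\bibitem{tian} C. Tian, ``On the storage cost of private information retrieval,'' arXiv:1910.11973.

\bibitem{zy} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 4, 1998.

\bibitem{dfz} R. Dougherty, C. Freiling, and K. Zeger, ``Networks, matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 6, 2007.

\bibitem{blp} A. Beimel, N. Livne, and C. Padr\'o, ``Matroids can be far from ideal secret sharing,'' in \emph{Proc. Theory of Cryptography Conference}, 2008.

\bibitem{sjIC} H. Sun and S. A. Jafar, ``Index coding capacity: How far can one go with only Shannon inequalities?'' arXiv:1303.7000.

\bibitem{ztsp} R. Zhou, C. Tian, H. Sun, and J. S. Plank, ``Two-level private information retrieval,'' arXiv:2101.04821.

\bibitem{nmu} M. Nomeir, S. Meel, and S. Ulukus, ``Private information retrieval with arbitrary privacy requirements: Introduction and capacity results,'' arXiv:2609.15875.

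\bibitem{han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol. 36, no. 2, 1978.

\bibitem{fghk} R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 1, no. 1, 2017.

\bibitem{hru} E. Hrushovski, ``A new strongly minimal set,'' \emph{Ann. Pure Appl. Logic}, vol. 62, no. 2, 1993.

\end{thebibliography}

\end{document}
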